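\documentclass[11pt,a4paper,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{\mathcal T}
\newcommand{\R}{\mathbb R}
\newcommand{\inj}{\mathrm{inj}}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{Somatic Clamp Determines the Total Transient Synaptic Conductance throughout a Generic Passive Dendritic Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A somatic electrode does not control the voltage in the dendrites, and methods for measuring excitation and inhibition through it are approximate. We ask what such an electrode determines exactly. We consider a passive tree with known morphology and uniform membrane. The same synaptic input is repeated while the soma is clamped to arbitrary smooth waveforms, and the current is recorded without noise. For almost every choice of branch lengths, we prove that these currents determine the total synaptic conductance as a function of position and time on the whole tree, provided the input begins after a quiet period and eventually decays. The conductance may be any bounded measurable density plus finitely many point synapses with bounded time courses. It need not be small. If the input consists of finitely many synapses, each active for a finite time and having one reversal potential, then their number, positions, time courses and reversal potentials are all determined. Counterexamples show that the decay assumption and the restriction on lengths cannot be omitted, and that overlapping excitatory and inhibitory densities cannot in general be separated locally. The results concern uniqueness and include no stability estimate.
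\end{abstract}

\section*{Introduction}

What a neuron computes depends on where and when excitation and inhibition reach its dendrites. Both are usually measured at the soma. In the traditional analysis one holds the soma at several potentials, fits a line $I_{\mathrm{syn}}=-kV+b$ at each time, and solves
\[
k=G_E+G_I,\qquad b=\varepsilon_EG_E+\varepsilon_IG_I
\]
for the two conductances. Here $\varepsilon_E$ and $\varepsilon_I$ are the reversal potentials. Because the dendritic voltage escapes the clamp, the answer can be far from the conductance at the synapse \cite{WM,PD}.

Li, Zhang, Zhou and Cai \cite{LZZC} explained this failure by an expansion in the synaptic strength. They proposed to measure the \emph{effective} conductance instead. This is the conductance that makes a point neuron reproduce the somatic response to one type of input given alone. Their intercept method recovers it to first order from values of $b$ at two different reversal potentials; see also \cite{Li19}. They left the higher-order error for future work. Wang, McLaughlin, Zhou and Li \cite{Wang} later used perturbation analysis to recover features of the local conductances. Other approaches use timed somatic voltage jumps \cite{HR} or several recording sites \cite{Cox}. Behind all of these lies a basic question: does the space clamp effect destroy the information about local inputs, or is that information still present in the somatic current?

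The inverse theory known to us does not answer this question. The general uniqueness theorems for cable and Sturm--Liouville equations on trees treat time-independent coefficients, and use measurements at all, or all but one, of the ends \cite{BW,Yurko,AB}. Recent work on nonlinear waves on trees also uses all but one end \cite{ALLNO}. Time-dependent conductances have been computed from voltages known throughout a cable \cite{MML}. The theorems on general time-dependent potentials in the heat equation in \cite{Isakov,CK,AAC} require at least two space dimensions. With a somatic electrode there is one measurement point, and each edge carries an unknown function of two variables. Moreover, the currents from sister branches are added before they can be observed.

In this work we show that the information is present. We call a tree \emph{nonresonant} if sister branches never share an eigenvalue. This holds for almost all lengths. For a known passive nonresonant tree, and exact responses to all smooth voltage commands, we obtain two uniqueness results. First, a total conductance that starts from rest and eventually decays is determined on the whole tree (Theorem~\ref{total}). It follows that the output of the intercept method is determined without changing any reversal potential. Second, for finitely many synapses with arbitrary bounded time courses of finite duration, the reversal potential of each synapse is determined as well (Theorem~\ref{types}). Excitation and inhibition are likewise separated for finite trains of the pulses used in \cite{LZZC}. In these cases the local conductances, and hence the effective ones, are determined exactly.

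We also locate the limits of these conclusions (Theorem~\ref{limits}). On any tree with two terminal sister edges, different persistent conductances can give identical currents. If those edges share an eigenvalue, so can conductances of finite duration. For overlapping excitatory and inhibitory densities, even the effective conductance is not determined in general, whatever commands and reversal potentials are used.

The central step is the separation of sister branches. During the initial quiet period, the electrode can approximately prepare a mode that lives in a single branch. After the input has faded, the branches can again be told apart by their decay rates. Gaps in the high spectrum allow us to connect these two pieces of information across an arbitrarily strong input.

\section*{Methods}

\noindent\emph{The dendritic tree model}\\
Let $\T$ be a finite metric tree rooted at the soma $o$. Each edge $e$ is a cylinder with electrotonic length $l_e$ and weight $w_e>0$, proportional to its diameter to the power $3/2$. The coordinate $x$ increases away from the soma, and $dm=w_e\,dx$. Time is measured in membrane time constants, and voltage is measured from rest. Functions in $H^1(\T)$ are continuous at vertices. We write $\|\cdot\|$ for the total variation of a measure.

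A conductance is \emph{admissible} if it has the form
\[
g(t)=a(\cdot,t)\,m+\sum_{i=1}^M\gamma_i(t)\,\delta_{x_i},
\]
where $a$ and the $\gamma_i$ are nonnegative, bounded and measurable, and vanish for $t<t_*$ for some $t_*>0$. The sites $x_i$ may lie anywhere, including at vertices. We call $g$ \emph{transient} if also $\|g(t)\|\to0$ as $t\to\infty$. It has \emph{finite duration} if it vanishes for large $t$. Conductances that agree for almost every $t$ are identified.

An input consists of admissible $g_E$ and $g_I$, with known reversal potentials $\varepsilon_I<0<\varepsilon_E$. Put
\[
g=g_E+g_I,\qquad r=\varepsilon_Eg_E+\varepsilon_Ig_I .
\]
The membrane potential satisfies $v=0$ for $t\le0$, $v(o,t)=V(t)$, and
\begin{equation}\label{model}
\frac{d}{dt}\int v\zeta\,dm+\int(v_x\zeta_x+v\zeta)\,dm+\int v\zeta\,dg-\int\zeta\,dr
=(I_\inj-C_sV'-G_sV)\,\zeta(o)
\end{equation}
for all $\zeta\in H^1(\T)$. Here $C_s$ and $G_s$ are the known somatic capacitance and leak. Eq.~\ref{model} is the cable equation with sealed ends and conservation of current at vertices. A tree with one edge is the ball-and-stick neuron of \cite{LZZC}.

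The \emph{somatic record} of an input is the map $V\mapsto I_\inj[V]$, for $V\in C_c^\infty(0,\infty)$. Currents are regarded as distributions in time.\\

\noindent\emph{Subtrees and nonresonance}\\
For $p\in\T$, let $\T_p$ consist of $p$ and all points distal to it. The \emph{branches at $p$} are the components of $\T_p\setminus\{p\}$. A \emph{subtree} $S$ with \emph{base} $p$ is either $\T_p$ or a branch at $p$. A synapse at $p$ thus belongs to $\T_p$ but to none of the branches.

Let $A=-\partial_x^2$ on $L^2(S,m)$, with value zero at the base and conservation of current at the other vertices. Denote its eigenvalues by $\lambda_n>0$ and its real orthonormal eigenfunctions by $\phi_n$. Put $\alpha_n=\int_S\phi_n\,dm$. The tree is \emph{nonresonant} if, at every vertex including the soma, distinct branches have no common eigenvalue. Conditions of this kind are familiar from the control of networks through one vertex \cite{DZ}.

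Multiplication by $e^t$ removes the leak. We therefore call $u$ a \emph{solution} on $S$ if
\begin{equation}\label{heat}
\frac{d}{dt}\int_Su\zeta\,dm+\int_Su_x\zeta_x\,dm+\int_Su\zeta\,dg=\zeta(p)\,J_Su
\qquad(\zeta\in H^1(S)).
\end{equation}
The choice $\zeta=1$ defines the current at the base:
\begin{equation}\label{current}
J_Su=\frac{d}{dt}\int_Su\,dm+\int_Su\,dg .
\end{equation}
Let $u_f$ be the solution with base value $f(t)$ that vanishes at early times. Let $u_h^*$ be the solution of the backward equation, with $\partial_t$ replaced by $-\partial_t$, that has base value $h(t)$ and vanishes at late times.\\

\noindent\emph{Standard tools}\\
We use the variational theory of Eq.~\ref{heat} \cite{DL}. For zero base value, an initial state in $L^2$, and a source that is square integrable in time with values in $H^{-1}$, there is a unique solution in $C(L^2)\cap L^2_{\mathrm{loc}}(H^1)$. It depends continuously on the data. Finite measures belong to $H^{-1}$. For sources of bounded total variation, Duhamel's formula shows that solutions are continuous after the initial time.

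Since $g\ge0$, the comparison principle holds. Comparison with $g=0$ gives
\begin{equation}\label{poisson}
|u_f(x,t)|\le\int_0^\infty P(x,s)\,|f(t-s)|\,ds\qquad(x\ne p),
\end{equation}
where the Poisson kernel $P(x,\cdot)$ is a nonnegative function of integral one. In particular $u_f$ is defined for continuous $f$ that vanish at early times. The time-reversed statements hold for $u_h^*$.

We also quote three classical facts.
\begin{enumerate}
\item[(U)] Let $z_t=z_{xx}-az$ on a rectangle $X\times Y$, with $a$ bounded. If $z=0$ on $X'\times Y$ for a nonempty open interval $X'\subset X$, then $z=0$ \cite{SS}.
\item[(T)] The Cauchy problem for the heat equation on $\R$ has at most one solution bounded by $Ce^{Cx^2}$ \cite{Ty}. By Duhamel's formula, this remains true with an admissible conductance of compact spatial support.
\item[(H)] The orthonormal Hermite functions $H_n$ satisfy $\frac12(-\partial_y^2+y^2)H_n=(n+\frac12)H_n$ and $\|H_n\|_\infty\le C(1+n)^{-1/12}$ \cite{Th}. If $y$ has density $H_n^2$, then $y/\sqrt{2n}$ converges in law to $\cos\omega$, with $\omega$ uniform on the circle. The last statement follows by computing moments from the three-term recurrence.
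\end{enumerate}

\noindent\emph{Comparison of two inputs}\\
Let $g^1,g^2$ be admissible, with a common $t_*$. Superscripts indicate which conductance is used. Suppose that $u^1$ and $u^2$ have the same base value and agree at early times. Testing the equation for $u^1-u^2$ against $u_h^{2*}$ gives
\begin{equation}\label{green}
\langle J^1_Su^1-J^2_Su^2,h\rangle=\int\!\!\int_Su^1u_h^{2*}\,d(g^1-g^2)\,dt .
\end{equation}
For $u^\nu=u_f^\nu$, $\nu=1,2$, we denote this quantity by $D_S(f,h)$. We call $S$ \emph{matched} if $D_S(f,h)=0$ for all $f,h\in C_c^\infty(0,\infty)$. By Eq.~\ref{poisson}, the same then holds for $f,h\in C_c(0,\infty)$. With $f=e^tV$, we have
\[
I_\inj[V]-I_\inj[0]=C_sV'+G_sV+e^{-t}J_\T u_f .
\]
Hence $\T$ is matched whenever the two inputs have the same somatic record.

\section*{Results}

\noindent\textbf{Modes of a nonresonant tree}\\
We first show that nonresonance is typical, and that it makes every mode accessible from the base.

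\begin{lemma}\label{modes}
(a) For any fixed topology and weights, $\T$ is nonresonant for Lebesgue-almost every choice of lengths.

(b) On a subtree of a nonresonant tree, all eigenvalues are simple and all $\alpha_n$ are nonzero. The states $u_f(\cdot,t_*)$ with $f\in C_c^\infty(0,t_*)$ are dense in $L^2$.
\end{lemma}

\begin{proof}
(a) Fix two branches at a vertex. Multiplying all lengths in the first by $c$ divides its eigenvalues by $c^2$. Only countably many $c$ produce a common eigenvalue. Polar coordinates and Fubini's theorem show that the exceptional set is null. There are finitely many pairs of branches.

(b) We claim that an eigenfunction of a branch has nonzero derivative at the base. Otherwise it vanishes on the first edge. Its restrictions to the branches at the far end of that edge are then eigenfunctions or zero. By nonresonance at most one is nonzero, and by conservation of current that one has zero derivative at its base. Induction on the number of edges proves the claim.

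It follows that the eigenvalues of a branch are simple and that $\lambda_n\alpha_n=w_e\phi_n'(p)\neq0$. On $\T_p$, the operator is the direct sum of the branch operators, whose spectra are disjoint. The same conclusions therefore hold there, and each $\phi_n$ is supported in one branch.

Finally,
\[
\langle u_f(t_*),\phi_n\rangle=\lambda_n\alpha_n\int_0^{t_*}e^{-\lambda_n(t_*-s)}f(s)\,ds .
\]
If $\sum c_n\phi_n$ is orthogonal to all these states, then $\sum c_n\lambda_n\alpha_ne^{-\lambda_ns}$ vanishes on $(0,t_*)$. By analyticity it vanishes for all $s>0$, so every $c_n$ is zero.
\end{proof}

Next we control a conductance of arbitrary size by working in a high spectral gap. This device comes from the theory of inertial manifolds and Floquet bundles \cite{FST,CLM}. For $\mu$ outside the spectrum, define
\[
\kappa(\mu)=\sum_n\frac{\|\phi_n\|_\infty^2}{|\lambda_n-\mu|},\qquad
K_a(t)=\begin{cases}e^{-at}\mathbf 1_{t>0},&a\ge0,\\-e^{-at}\mathbf 1_{t<0},&a<0.\end{cases}
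\]
For a family of measures $F(t)$ with bounded total variation, put
\begin{equation}\label{R}
R_\mu F(t)=\sum_n\phi_n\int_\R K_{\lambda_n-\mu}(t-s)\,\langle F(s),\phi_n\rangle\,ds .
\end{equation}
The series converges uniformly, and $\|R_\mu F\|_\infty\le\kappa(\mu)\sup_t\|F(t)\|$. Examining each mode shows that $R_\mu F$ is the unique solution of $(\partial_t+A-\mu)y=F$ bounded on $S\times\R$. We call $\mu>0$ \emph{good} if $\kappa(\mu)(1+\sup_t\|g(t)\|)\le\frac12$ for the conductances under consideration.

\begin{lemma}\label{gap}
(a) The number of $\sqrt{\lambda_n}$ in a unit interval is uniformly bounded. If $k\ge2$ has distance at least $c>0$ from every $\sqrt{\lambda_n}$, then $\kappa(k^2)\le C_c\,k^{-1}\log k$. In particular, there are arbitrarily large good $\mu$.

(b) For good $\mu$, the equation $(\partial_t+A+g-\mu)y=F$ has exactly one bounded solution on $S\times\R$. It satisfies $\|y\|_\infty\le2\kappa(\mu)\sup_t\|F(t)\|$. The same holds with time reversed.
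\end{lemma}

\begin{proof}
Imposing value zero at all vertices changes the eigenvalue counting function by at most the number of vertices. It also decouples the edges. This proves the first assertion, so for small $c$ every unit interval contains a $k$ at distance at least $c$ from all $\sqrt{\lambda_n}$.

On each edge, $\phi_n$ is a sinusoid of frequency at least $\sqrt{\lambda_1}$. Hence $\sup_n\|\phi_n\|_\infty<\infty$. Grouping the $\sqrt{\lambda_n}$ by their distance from $k$ gives
\[
\kappa(k^2)\le\frac{C}{ck}+C\sum_{j\ge1}\frac1{j\max(j,k)},
\]
which proves (a). In (b), bounded solutions are exactly the fixed points of the contraction $y\mapsto R_\mu(F-gy)$.
\end{proof}

\noindent\textbf{Separation of sister branches}\\
Let $p$ be a vertex, and write $\gamma_p^\nu(t)$ for the mass of $g^\nu(t)$ at $p$. Then
\begin{equation}\label{sum}
D_{\T_p}(f,h)=\int(\gamma^1_p-\gamma^2_p)fh\,dt+\sum_BD_B(f,h),
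\end{equation}
where $B$ runs over the branches at $p$. The next lemma says that these terms cannot cancel identically.

\begin{lemma}\label{split}
Let $\T$ be nonresonant, let $g^1$ be transient, and let $g^2$ be admissible. If $\T_p$ is matched, then every branch at $p$ is matched and $\gamma_p^1=\gamma_p^2$.
\end{lemma}

\begin{proof}
The assertion is immediate if $p$ is a tip. Otherwise we work on $S=\T_p$. Let $e_n^\nu$ be the solution for $g^\nu$ that has zero base value and equals $e^{-\lambda_nt}\phi_n$ for $t\le t_*$. It remains supported in the branch that carries $\phi_n$.

\emph{Step 1: the quiet period gives $J^1e_n^1=J^2e_n^2$.}
For $f\in C_c^\infty(0,t_*)$, the integral in Eq.~\ref{green} involves only $t\ge t_*$. It depends continuously on the state $u_f^1(t_*)\in L^2$. By Lemma~\ref{modes}(b), we may let this state tend to $e_n^1(t_*)$. The integral therefore vanishes for $u^1=e_n^1$, and Eq.~\ref{green} gives the claim.

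\emph{Step 2: slow modes remain visible at late times.}
Let $\mu$ be good and let $z=\sum_{\lambda_n<\mu}c_ne_n^1$. Suppose that, for every $h\in C_c^\infty(\R)$,
\begin{equation}\label{decay}
\langle J^1z,h(\cdot-\tau)\rangle=O(e^{-\mu\tau})\qquad(\tau\to\infty).
\end{equation}
We claim that all $c_n$ vanish.

The function $y=e^{\mu t}z$ is bounded for $t\le t_*$. If it is bounded for all $t$, then Lemma~\ref{gap}(b) gives $y=0$ and the claim follows. Otherwise choose $\tau_i\to\infty$ such that
\[
M_i:=\|y(\tau_i)\|_\infty=\sup_{t\le\tau_i}\|y(t)\|_\infty\longrightarrow\infty .
\]
Put
\[
y_i(t)=M_i^{-1}y(t+\tau_i),\qquad F_i(t)=-g^1(t+\tau_i)\,y_i(t)\,\mathbf 1_{t<0}.
\]
The norms $\|F_i(t)\|$ are uniformly bounded. They tend to zero locally uniformly, because $g^1$ is transient. Since $\sum_n\|\phi_n\|_\infty^2|K_{\lambda_n-\mu}|$ is integrable, $R_\mu F_i\to0$ locally uniformly.

On $t\le0$, the function $y_i-R_\mu F_i$ is uniformly bounded and is annihilated by $\partial_t+A-\mu$. It is therefore a combination of the finitely many functions $e^{(\mu-\lambda_n)t}\phi_n$ with $\lambda_n<\mu$, with coefficients bounded in $i$. Along a subsequence,
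\[
M_i^{-1}e^{\mu\tau_i}z(t+\tau_i)=e^{-\mu t}y_i(t)\longrightarrow\sum_{\lambda_n<\mu}d_ne^{-\lambda_nt}\phi_n
\]
locally uniformly on $t\le0$. The limit has supremum norm one at $t=0$. On the other hand, Eqs.~\ref{current} and \ref{decay} give $\sum d_n\lambda_n\alpha_ne^{-\lambda_nt}=0$ for $t<0$. By Lemma~\ref{modes}(b) all $d_n$ vanish, a contradiction.

\emph{Step 3: each branch current agrees once the command has ended.}
Let $f\in C_c^\infty(0,\infty)$, and let $T_f$ be the largest point of its support. The function $u_f^\nu-f$ has zero base value and source $F^\nu=-f'm-fg^\nu$. For good $\mu$, let $Y^\nu$ be the bounded solution of
\[
(\partial_t+A+g^\nu-\mu)Y^\nu=e^{\mu(t-T_f)}F^\nu .
\]
By Lemma~\ref{gap}(b), $|Y^\nu|\le C_f$ with $C_f$ independent of $\mu$.

The difference $u_f^\nu-f-e^{-\mu(t-T_f)}Y^\nu$ is a solution with zero base value. For $t<0$ there is no conductance, and this difference is $O(e^{-\mu t})$. It can thus contain only modes with $\lambda_n<\mu$ there. By forward uniqueness,
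\[
u_f^\nu=\sum_{\lambda_n<\mu}c_n^\nu e_n^\nu+e^{-\mu(t-T_f)}Y^\nu\qquad(t>T_f)
\]
for some constants $c_n^\nu$, which may depend on $\mu$.

Let $h\in C_c^\infty(T_f,\infty)$. Step 1 and Eq.~\ref{current} give
\begin{equation}\label{branch}
D_B(f,h)=\sum_{\substack{\lambda_n<\mu\\ \phi_n\text{ on }B}}(c_n^1-c_n^2)\langle J^1e_n^1,h\rangle
+O\Big(\int(|h|+|h'|)\,e^{-\mu(t-T_f)}\,dt\Big),
\end{equation}
with a constant independent of $\mu$ and $h$. By Eq.~\ref{sum}, the left sides sum to zero over $B$. Thus $z=\sum(c_n^1-c_n^2)e_n^1$ satisfies Eq.~\ref{decay}, and Step 2 gives $c_n^1=c_n^2$. Only the error term remains in Eq.~\ref{branch}. Letting $\mu\to\infty$ through good values gives $D_B(f,h)=0$.

\emph{Step 4: overlapping times.}
By causality, $D_B(f,h)$ also vanishes when the support of $h$ precedes that of $f$. For general $f$ and $h$, take a smooth nonnegative partition of unity with $\chi_i$ compactly supported in $((i-1)\eta,(i+1)\eta)$. Then
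\[
D_B(f,h)=\sum_{|i-j|\le1}D_B(\chi_if,\chi_jh).
\]
For $x\in B$, Eq.~\ref{poisson} gives
\[
\sum_i|u^1_{\chi_if}(x,t)|\le\|f\|_\infty,\qquad
\max_j|u^{2*}_{\chi_jh}(x,t)|\le\|h\|_\infty\sup_{s\ge0}\int_s^{s+2\eta}P(x,s')\,ds' .
\]
The last expression is bounded and tends to zero with $\eta$. Dominated convergence in Eq.~\ref{green} gives $D_B(f,h)=0$. Eq.~\ref{sum} now yields $\gamma_p^1=\gamma_p^2$.
\end{proof}

\noindent\textbf{Passage along an edge}\\
To reach the next branch point, we must identify the conductance on an edge while the rest of the tree is still unknown. We follow the usual strategy of inserting exponentially large solutions into an integral identity \cite{Isakov}. Our solutions come from Hermite functions through a version of the Appell transformation. The Hermite spectrum is used in a related way in parabolic unique continuation \cite{Esc}.

\begin{lemma}\label{local}
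Let $B$ be a matched branch whose first edge is $(0,l)$. Then $g^1=g^2$ on $(0,l/8)$.
\end{lemma}

\begin{proof}
Let $q^\nu$ be the restriction of $g^\nu/w_e$ to $(0,l)$, extended by zero to $\R$. Put $L=l/4$ and $\delta=L^2/(4n)$, where $n$ is a large integer. Take $x_0\in(-L,-L/2)$ and $t_0>2\delta$. All constants below are independent of $n$, $x_0$ and $t_0$.

\emph{Step 1: two solutions on the line.}
On the window $|t-t_0|<\delta$, set
\[
t-t_0=\delta\tanh\theta,\qquad y=\frac{(x-x_0)\cosh\theta}{\sqrt{2\delta}},\qquad
u=(\cosh\theta)^{1/2}e^{\frac12y^2\tanh\theta-(n+\frac12)\theta}\,Y(y,\theta).
\]
Direct substitution turns $u_t-u_{xx}+q^1u=0$ into
\[
Y_\theta+\tfrac12(-\partial_y^2+y^2)Y-(n+\tfrac12)Y+QY=0,\qquad
\|Q(\theta)\|=\sqrt{\delta/2}\,\sech\theta\;\|q^1(t)\| .
\]
Define $R$ as in Eq.~\ref{R}, using the functions $H_j$ and the kernels $K_{j-n}$. If $\|F(\theta)\|\le\sech\theta$, then (H) gives
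\[
\|RF\|_\infty\le\pi\|H_n\|_\infty^2+\sum_{j\ne n}\frac{\|H_j\|_\infty^2}{|j-n|}\le Cn^{-1/6}\log n .
\]
Hence $Y\mapsto R(QY)$ has norm $O(n^{-2/3}\log n)$ on bounded continuous functions. The equation $Y=H_n-R(QY)$ therefore has a solution with
\[
\|Y-H_n\|_\infty=O(n^{-3/4}\log n).
\]
Reversing time gives a backward solution $u^*$ for $q^2$, whose exponential factor is the reciprocal of that of $u$. Consequently
\begin{equation}\label{product}
uu^*=\cosh\theta\,\big(H_n(y)^2+O(n^{-5/6}\log n)\big).
\end{equation}

\emph{Step 2: comparison with solutions on the branch.}
For $x\ge0$ we have $x-x_0\ge L/2$. Thus, for $\theta\le0$,
\[
|u|\le C\exp\Big(n\big(2|\theta|-\tfrac18\sinh2|\theta|\big)\Big)\le Ce^{2n}.
\]
The first bound also shows that $u\to0$ uniformly on $x\ge0$ as $t\downarrow t_0-\delta$. At $t=t_0$ we have $|u|\le C$ on all of $\R$. By (T), for $t\geq t_0$ the function $u$ coincides with the bounded solution of the Cauchy problem. So $|u|\le C$ for $t\ge t_0$, and $u$ extends continuously to $t_0+\delta$.

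Choose $f\in C_c(0,\infty)$ that vanishes before the window and equals $u(0,\cdot)$ on it. With $a=l/(4\delta)$, and $x$ denoting distance from the base, consider
\[
\Phi=e^{a^2(t-t_0+\delta)}\,\frac{\cosh\big(a\max(l-x,0)\big)}{\cosh al}.
\]
This is a positive supersolution both on $B$ and on the half-line. During the window, it is at least one at $x=0$. For $x\ge l$ it is at most $2e^{-l^2/(8\delta)}=2e^{-8n}$. Hence both $u$ and $u_f^1$ are $O(e^{-6n})$ for $x\ge l$. The maximum principle on $[0,l]$ then gives $u-u_f^1=O(e^{-6n})$ there.

The same argument applies to $u^*$, with a command $h$ that vanishes after the window. The product $u_f^1u_h^{2*}$ vanishes outside the window. Since $D_B(f,h)=0$, we obtain
\begin{equation}\label{small}
\int_{t_0-\delta}^{t_0+\delta}\!\int uu^*\,d(q^1-q^2)\,dt=O(e^{-4n}).
\end{equation}

\emph{Step 3: the limit.}
Define a probability density, supported in the window, by
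\[
\rho_n(x-x_0,t-t_0)=(2\delta)^{-3/2}\cosh\theta\,H_n(y)^2 .
\]
Let $d\sigma=d(q^1-q^2)\,dt$. Because $\int\cosh\theta\,dt=\pi\delta$, Eqs.~\ref{product} and \ref{small} give
\begin{equation}\label{average}
\int\rho_n(x-x_0,t-t_0)\,d\sigma(x,t)=O(n^{-1/3}\log n).
\end{equation}
Under $\rho_n$, the variable $s=\tanh\theta$ is uniform on $(-1,1)$. The variable $y$ is independent of $s$ and has density $H_n^2$. By (H),
\[
x-x_0=L\sqrt{1-s^2}\,\frac{y}{\sqrt{2n}}\longrightarrow L\sqrt{1-s^2}\cos\omega\quad\text{in law}.
\]
The limit is $L$ times a coordinate of a uniform point on the unit sphere. By Archimedes' theorem it is uniform on $(-L,L)$.

Let $\zeta$ be a test function on $(-L,-L/2)\times(0,\infty)$. Multiply Eq.~\ref{average} by $\zeta_x(x_0,t_0)$, integrate over $(x_0,t_0)$, and let $n\to\infty$. This gives
\[
\int\big(\zeta(x+L,t)-\zeta(x-L,t)\big)\,d\sigma=0 .
\]
The first term vanishes for $x\ge0$. Hence $\sigma=0$ on $(0,L/2)\times(0,\infty)$.
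\end{proof}

Once a segment has been identified, the electrode can in effect be moved across it.

\begin{lemma}\label{move}
Let $B$ be a matched branch at $p$, and let $p'\neq p$ lie on its first edge, possibly at the far end. If $g^1=g^2$ on the open segment $(p,p')$, then $\T_{p'}$ is matched.
\end{lemma}

\begin{proof}
For $f,h\in C_c^\infty(0,T)$, put $\hat f=u_f^1(p',\cdot)$ and $\hat h=u_h^{2*}(p',\cdot)$. Then $D_{\T_{p'}}(\hat f,\hat h)=D_B(f,h)=0$. Consider $D_{\T_{p'}}$ on first arguments vanishing before $0$ and second arguments vanishing after $T$. By Eq.~\ref{poisson} and Young's inequality, it is a bounded form on $L^2(0,T)\times L^2(0,T)$. It suffices to show that the $\hat f$ are dense in $L^2(0,T)$, since the argument for the $\hat h$ is symmetric.

Let $\beta\in L^2(0,T)$ be orthogonal to every $\hat f$. Solve the backward equation for $g^1$ on $B$ with source $\beta(t)\delta_{p'}$, zero base value, and $z(T)=0$. Green's formula shows that the current of $z$ at $p$ vanishes on $(0,T)$. The extension of $z$ by zero across $p$ is therefore a solution near $p$.

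By (U), $z$ vanishes up to the first point synapse in $(p,p')$. Since $z$ is zero at that site, the synapse drops out of the equation, and (U) applies again. After finitely many steps, $z=0$ on $[p,p']$. On $\T_{p'}$ it then has zero base value and zero final state, so it vanishes there too. Hence $\beta=0$.
\end{proof}

\noindent\textbf{Determination of the total conductance}\\
Before stating the main result, we identify what the intercept method measures. Under voltage clamp, the intercept is $b=-I_\inj[0]$. Testing Eq.~\ref{model} against $e^tu_h^*$ gives
\begin{equation}\label{intercept}
\langle b,e^th\rangle=\int\!\!\int_\T e^tu_h^*\,dr\,dt .
\end{equation}
Thus $b=\varepsilon_EB_E+\varepsilon_IB_I$, where $B_q$ is defined by Eq.~\ref{intercept} with $g_q$ in place of $r$. The $B_q$ do not depend on the reversal potentials. They are exactly the quantities obtained by solving the two intercept equations of \cite{LZZC}.

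\begin{theorem}\label{total}
Let $\T$ be nonresonant. Suppose that two admissible inputs have the same somatic record, and that at least one has transient total conductance. Then $g^1=g^2$ on all of $\T$. Moreover, $B_E^1=B_E^2$ and $B_I^1=B_I^2$, and the two inputs have the same record for every other pair of reversal potentials.
\end{theorem}

\begin{proof}
We proceed outward from the soma, where $\T_o=\T$ is matched. Suppose that $\T_p$ is matched at a vertex $p$. By Lemma~\ref{split}, the conductances agree at $p$, and each branch at $p$ is matched.

Take one such branch, with first edge $(0,l)$. Let $(0,a)$ be the largest initial segment on which $g^1=g^2$. Lemma~\ref{local} gives $a>0$. Suppose that $a<l$, and choose $a'\in(0,a)$ with $a'+(l-a')/8>a$. By Lemma~\ref{move}, $\T_{a'}$ is matched. The conductances agree at $a'$, so the single branch at $a'$ is matched. Lemma~\ref{local} then extends the agreement beyond $a$, a contradiction.

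Hence $a=l$, and Lemma~\ref{move} shows that the subtree at the next vertex is matched. After finitely many steps we have $g^1=g^2$ everywhere, including at the tips.

The total conductance determines $u_h^*$, and therefore $B_E+B_I$. The record gives $\varepsilon_EB_E+\varepsilon_IB_I$. Since $\varepsilon_E\ne\varepsilon_I$, both $B_E$ and $B_I$ are determined. Together with $g$, they give the record for any reversal potentials.
\end{proof}

The proof that $g^1=g^2$ uses only $I_\inj[V]-I_\inj[0]$, so it does not depend on the form of $r$.

If both inputs vanish after time $T$, it suffices to record on $(0,T')$ for any $T'>T$. Indeed, every command is the sum of one that ends before $T'$ and one that starts after $T$. The current due to the first is analytic in time once the command and the input have ended. The additional current due to the second does not involve the input.\\

\noindent\textbf{Determination of excitatory and inhibitory conductances}\\
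Once $g$ is known, the only information left for separating excitation from inhibition is the single trace $b(t)$. For discrete synapses this is enough. The reason is that conductances are nonnegative, so their Laplace transforms are log-convex.

\begin{theorem}\label{types}
Let $\T$ be nonresonant.

(a) Consider inputs of the form
\[
g=\sum_{i=1}^M\gamma_i(t)\,\delta_{x_i},\qquad r=\sum_{i=1}^M\varepsilon_i\gamma_i(t)\,\delta_{x_i}.
\]
Here the sites are distinct and the $\varepsilon_i$ are arbitrary real numbers. Each $\gamma_i$ is nonnegative, bounded, measurable, not almost everywhere zero, and compactly supported in $(0,\infty)$. Within this class, the somatic record determines $M$ and the set of triples $(x_i,\gamma_i,\varepsilon_i)$.

(b) Consider inputs in which each $g_q$, $q=E,I$, is a finite sum of pulses $c\,U_q(t-t')\delta_{x'}$ with $c,t'>0$, where
\[
U_q(t)=(e^{-t/\sigma_{qd}}-e^{-t/\sigma_{qr}})\mathbf 1_{t>0},\qquad 0<\sigma_{qr}<\sigma_{qd}.
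\]
Assume that the pairs of time constants for $E$ and $I$ are known and different. Excitatory and inhibitory pulses may share a site. Within this class, the somatic record determines $g_E$ and $g_I$.
\end{theorem}

\begin{proof}
(a) By Theorem~\ref{total} and the remark after it, two inputs with the same record have the same sites and time courses. Put $c_i=\varepsilon_i^1-\varepsilon_i^2$, and suppose that some $c_i$ is nonzero. Below, $i$ runs over the indices with $c_i\ne0$. Choose $0<t_*<T$ so that all time courses are supported in $(t_*,T)$. By Eq.~\ref{intercept},
\begin{equation}\label{silent}
\sum_ic_i\int e^t\gamma_i(t)Z(x_i,t)\,dt=0
\end{equation}
for every $Z=u_h^*$. By Lemma~\ref{modes}(b) with time reversed, commands supported in $(T,T+1)$ produce a dense set of states at time $T$. Hence Eq.~\ref{silent} holds for every backward solution $Z$ on $[t_*,T]$ with smooth base value.

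\emph{Step 1: standing waves.}
We construct a solution $N(x,k)$ of $-N_{xx}=k^2N$ that satisfies all vertex conditions except the one at the soma. Start with $N=1$ at each tip. Suppose that $N$ has been defined on $\T_{p}$, with value $a(k)$ at $p$ and with weighted outgoing derivatives summing to $k\,d(k)$. Extend it to the incoming edge by
\[
a(k)\cos k(l_e-x)-w_e^{-1}d(k)\sin k(l_e-x).
\]
Where several branches meet, multiply the solution on each by the base values of the others.

For each $x$, the result is a finite sum $N(x,k)=\sum_\omega N_\omega(x)e^{\mathrm i\omega k}$ with real frequencies $\omega$. It is uniformly bounded for $x\in\T$ and real $k$. It is positive for imaginary $k$, so $N(o,\cdot)\not\equiv0$.

The functions $N(x_i,\cdot)$ are linearly independent. To see this, use the expansion
\[
\frac{N(x,k)}{N(o,k)}=1+k^2\sum_n\frac{\alpha_n\phi_n(x)}{\lambda_n-k^2}.
\]
By taking residues and applying Lemma~\ref{modes}(b), a relation $\sum a_iN(x_i,\cdot)=0$ implies $\sum a_i\phi_n(x_i)=0$ for all $n$. The $\phi_n$ span a dense subspace of the $H^1$ functions vanishing at $o$. So $a_i=0$ whenever $x_i\ne o$, and then also when $x_i=o$.

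For good $\mu=k^2$, Lemma~\ref{gap}(b) gives a backward solution $Z=e^{\mu t}(N+Y)$ with $\|Y\|_\infty\le C\kappa(\mu)$. Eq.~\ref{silent} becomes
\begin{equation}\label{laplace}
\sum_ic_i\,\Gamma_i(\mu)\big(N(x_i,\sqrt\mu)+O(\kappa(\mu))\big)=0,\qquad
\Gamma_i(\mu)=\int e^{(\mu+1)t}\gamma_i(t)\,dt>0 .
\end{equation}

\emph{Step 2: intervals on which every $\Gamma_i$ is nearly exponential.}
The function $L_i=\log\Gamma_i$ is convex, and $0\le L_i'\le T$. The nonnegative numbers
\[
d_j=\sum_i\big(L_i'((j+1)^2)-L_i'(j^2)\big)
\]
are therefore summable. Hence $jd_j\to0$ along a subsequence of the integers. Put $\mu=j^2+(2j+1)\eta$ with $0\le\eta\le1$. Along this subsequence, uniformly in $\eta$,
\[
\sqrt\mu=j+\eta+O(1/j),\qquad L_i(\mu)=\ell_{ij}(\eta)+o(1),
\]
where each $\ell_{ij}$ is affine.

We pass to further subsequences to arrange three properties.
\begin{enumerate}
\item[(i)] For a fixed index $i_0$ and a fixed open interval $X\subset(0,1)$, we have $\ell_{ij}\le\ell_{i_0j}$ on $X$ for all $i$. This is possible because the upper envelope has at most $M$ affine pieces. Each difference $\ell_{ij}-\ell_{i_0j}$ then tends on $X$ either to $-\infty$ or to an affine function $a_i+b_i\eta$.
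\item[(ii)] For each of the finitely many frequencies involved, $e^{\mathrm i\omega j}$ tends to a number $z_\omega$ of modulus one. Then
\[
N(x_i,\sqrt\mu)\to N_i(\eta):=\sum_\omega z_\omega N_\omega(x_i)e^{\mathrm i\omega\eta}.
\]
The $N_i$ are linearly independent, since $z_\omega$ is nonzero and does not depend on $i$.
\item[(iii)] The points $\sqrt{\lambda_n}-j$ lying in $[-1,2]$, whose number is bounded, converge to a finite set $E$. By Lemma~\ref{gap}(a), $\kappa(\mu)\to0$ for $\eta\notin E$.
\end{enumerate}

Divide Eq.~\ref{laplace} by $\Gamma_{i_0}(\mu)$ and take the limit. This gives
\[
\sum_ic_ie^{a_i+b_i\eta}N_i(\eta)=0\qquad(\eta\in X\setminus E),
\]
where the sum is over the indices with a finite limit in (i). Exponentials with distinct complex exponents are linearly independent. The terms with $b_i=0$ must therefore sum to zero by themselves. They include the term $c_{i_0}N_{i_0}$, which contradicts the independence of the $N_i$.

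(b) These inputs are transient, so Theorem~\ref{total} determines the total time course at each site. Merge pulses with the same type, site and arrival time. Suppose that two lists of pulses at a site differ, and let $t'$ be the first arrival time at which they do. Just after $t'$, a nontrivial combination of $U_E(t-t')$ and $U_I(t-t')$ vanishes. This is impossible when the pairs of time constants differ.
\end{proof}

Whenever $g_E$ and $g_I$ are determined, the response to each alone follows from Eq.~\ref{model}. The effective conductances of \cite{LZZC} are then determined with no truncation error.\\

\noindent\textbf{Limits of the somatic clamp}\\
We now show what can fail without the hypotheses above. The first construction combines the binary Darboux transformation \cite{MS} with Tychonoff's solutions of compact support in time \cite{Ty}.

\begin{theorem}\label{limits}
(a) Suppose that two terminal edges issue from the same vertex. For any lengths and weights, there are admissible inputs with the same somatic record and with $g^1\ne g^2$. They can be chosen equal to each other and constant in time for large $t$.

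(b) If these two edges have a common eigenvalue, the inputs in (a) can be chosen of finite duration.

(c) On every tree there are two inputs, given by smooth densities of finite duration, that have the same record for all reversal potentials but different local and effective excitatory conductances.
\end{theorem}

\begin{proof}
(a, b) We divide each total conductance between $E$ and $I$ in the fixed ratio that makes $r=0$. It then suffices to find $g^1\ne g^2$ for which $\T$ is matched. Write the two edges as $[0,l_j]$, $j=1,2$, with common base $p$.

\emph{Step 1: a solution hidden from the soma.}
Choose $k_j>0$ and $c_j\ge0$ such that
\[
\cos k_jl_j=0,\qquad k_1^2+c_1=k_2^2+c_2=:\lambda .
\]
In case (b), we can take $c_1=c_2=0$. Choose smooth cutoffs with values in $[0,1]$ as follows: $\eta_0$ is supported in $(1,6)$ and equals one on $[2,5]$, while $\eta$ is supported in $(2,5)$ and equals one on $[3,4]$. Let $s_j(x)$ be smooth with $s_j'(l_j)=1$, and supported so near $l_j$ that $\sin k_jx\ne0$ on its support. Define
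\begin{align*}
\varphi_j&=k_j^{-1}\sin(k_jx)\exp\Big(-\lambda t-K\int_0^t\eta_0-\eta(t)s_j(x)\Big),\\
a_j&=c_j+K\eta_0+\eta's_j+\eta\big(\eta s_j'^2-s_j''-2k_js_j'\cot k_jx\big).
\end{align*}
For a large constant $K$, we have $a_j\ge0$ everywhere and $a_j\ge1$ for $3\le t\le4$. On that interval $a_j$ does not depend on time.

Let $g^1$ have density $a_j\mathbf 1_{t>1}$ on edge $j$ and mass $w_j\eta$ at its tip, and let it vanish elsewhere. For $t>1$, the function $\varphi_j$ satisfies the equation on edge $j$ and the tip condition $\varphi_{j,x}=-\eta\varphi_j$. It vanishes at $x=0$. Its derivative there, $\varphi_{j,x}(0,t)=:y(t)>0$, is the same for both edges.

\emph{Step 2: a backward solution of compact support in time.}
Take a nonzero $\psi\in C_c^\infty(3,4)$ with $|\psi^{(n)}|\le C^{n+1}(n!)^{3/2}$. On edge $j$, with $a_j$ evaluated on $[3,4]$, solve
\[
X_n''-a_jX_n=X_{n-1},\qquad X_{-1}=0,
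\]
with zero Cauchy data at $x=0$ except that $X_0'(0)=1$. Volterra iteration gives $|X_n|\le C^{n+1}/(2n)!$. For a small $\beta>0$, the series
\[
\chi_j=\frac{(-1)^j\beta}{w_j}\sum_{n\ge0}(-1)^n\psi^{(n)}(t)X_n(x)
\]
therefore converges to a smooth solution of $-\chi_t=\chi_{xx}-a_j\chi$. It satisfies $\chi_j(0,t)=0$ and $w_j\chi_{j,x}(0,t)=(-1)^j\beta\psi(t)$.

\emph{Step 3: the transformation.}
We drop the index $j$. For a solution $u$ on the edge, put
\[
\Omega[u]=\int_0^xu\chi\,dx'-\int_0^tu(0,t')\chi_x(0,t')\,dt',\qquad
\tau=1+\int_0^x\varphi\chi\,dx' .
\]
Then $\Omega_x=u\chi$ and $\Omega_t=u_x\chi-u\chi_x$. The same formulas hold for $\tau$, with $\varphi$ in place of $u$. For small $\beta$ we have $\tau>0$. Define
\[
\tilde u=u-\frac{\varphi}{\tau}\,\Omega[u],\qquad
\tilde a=a-2(\log\tau)_{xx},\qquad
\tilde\eta=\eta+(\log\tau)_x(l,t).
\]
Using $\tau_{xx}+\tau_t=2\varphi_x\chi$, one checks that $\varphi/\tau$ solves the equation with potential $\tilde a$. Consequently, for $t>1$,
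\[
\tilde u_t-\tilde u_{xx}+\tilde a\tilde u=-2(\log\tau)_{xx}\,u+2u\,(\varphi\chi/\tau)_x=0 .
\]
Since $u$ and $\varphi$ satisfy the same tip condition, differentiation gives $\tilde u_x=-\tilde\eta\tilde u$ at the tip. Also $\tilde u=u$ for $t\le3$.

Define $g^2$ as we defined $g^1$, using $\tilde a_j$ and $\tilde\eta_j$. It is nonnegative for small $\beta$, and it equals $g^1$ outside $3<t<4$. It differs from $g^1$, because $\tau-1$ vanishes to order exactly three at $x=0$ whenever $\psi(t)\neq0$. At $p$ we have $\tilde u=u$ and
\[
w_j(\tilde u_x-u_x)(0,t)=(-1)^j\beta\,y(t)\int_0^tu(p,t')\psi(t')\,dt' .
\]
These two changes of current cancel. Replacing $u_f^1$ by $\tilde u$ on the two edges therefore produces $u_f^2$, with the same somatic current.

(c) Take smooth densities $a_E,a_I\ge0$, compactly supported inside one edge and in $0<t<T$, and positive on a common open rectangle $Q$. For $z\in C_c^\infty(Q)$, put
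\[
d=z_t-z_{xx}+(1+a_E+a_I)z .
\]
For small $\beta$, the input $(a_E+\beta d,\,a_I-\beta d)$ is admissible and has the same total conductance. For any command and any reversal potentials, its voltage differs from the original by $\beta(\varepsilon_E-\varepsilon_I)z$. This difference vanishes near the soma, so the records agree.

The effective excitatory conductance determines, through the point-neuron equation, the somatic response $V_E$ to excitation alone with $I_\inj=0$. It thus suffices to arrange that $V_E(T)$ depends on $\beta$. Let $v_E$ be the voltage on the tree in that experiment at $\beta=0$. Let $G(x,t)$ be the corresponding Green's function from $(x,t)$ to the soma at time $T$. By the maximum principle, $W=(\varepsilon_E-v_E)G$ is positive on $Q$. It does not depend on $a_I$. Differentiating and integrating by parts gives
\[
\partial_\beta V_E(T)\big|_{\beta=0}
=\int\!\!\int z\,\big[-W_t-W_{xx}+(1+a_E)W+a_IW\big]\,dm\,dt .
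\]
The bracket cannot vanish identically on $Q$ for both $a_I$ and $2a_I$. For one of these choices, a suitable $z$ makes the derivative nonzero.
\end{proof}

For a tree with a single branch point, all of whose branches there are single edges, Theorems~\ref{total} and \ref{limits}(b) give an exact criterion. The somatic record determines every transient total conductance if and only if the tree is nonresonant.

\section*{Discussion}

The space clamp effect limits what a somatic electrode can control. On a generic passive tree, it does not remove the information about where and when a transient conductance occurred. This is consistent with the errors reported in \cite{WM,PD,LZZC}. Constant holding potentials supply only two functions of time, a slope and an intercept. Time-varying commands supply a kernel that depends on two times, and Theorem~\ref{total} shows that this kernel determines the total conductance on every branch. The voltage jump method \cite{HR} already samples this kernel in order to estimate synaptic kinetics.

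Our results also address the question of higher-order errors raised in \cite{LZZC}. For the discrete inputs of Theorem~\ref{types}, the somatic record determines the effective conductances exactly, at any synaptic strength. For overlapping densities, Theorem~\ref{limits}(c) shows that no analysis of the joint response can do so in general. Changing a reversal potential may be convenient in practice, but under the hypotheses of Theorem~\ref{total} it adds no information to the complete record.

The assumptions are idealized. The membrane is passive and uniform, the morphology is known, the input is exactly repeatable, and all smooth commands are available. The proofs use high modes and unique continuation, so reconstruction from noisy data should be expected to be severely ill-conditioned, especially near a resonance. We have not proved a stability estimate or a bound on the number of sweeps. Nor have we decided whether every resonance between subtrees that branch further leads to nonuniqueness. These questions remain open, as does the extension to active dendrites.

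\end{document}
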